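# The Coefficient Field Limits Efficient Certification of Structural Causal Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoRARE certifies causal profiles built from Betti numbers of occupancy complexes. Its upper and lower bounds match at fixed geometry, up to constants and logarithms. We determine how far its certificate can be improved on a growing family of its own cone examples: complexes whose $m$ voids can all be filled by each of $\sigma$ disjoint sets of centers. In a small-margin regime, the minimax information per center is $(2+o(1))\log m/\sigma$, over both $\mathbb R$ and $\mathbb F_2$. Over $\mathbb R$, a polynomial-time certificate attains it. Over $\mathbb F_2$, assuming that low-noise learning parity with noise (LPN) is hard, the polynomial-time threshold is $(\frac12+o(1))\log m$ whenever $\sigma\to\infty$ and $\sigma=m^{o(1)}$. Redundancy then saves a factor $\sigma$ over one field and exactly a factor four over the other. For polynomial $\sigma$, hardness of constant-noise LPN already gives a statistical–computational gap of $M^{1-\varepsilon}$ on $M$ vertices. The thresholds transfer to bands for the rarity profile.

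## 1 Introduction

A structural signature can be certain when no single vertex is. If many centers fill the same void, weak evidence about each may add up to strong evidence that the void is filled. A certificate built from separate intervals for the vertices discards this evidence.

Computation raises a second issue. A valid certificate must exclude every set of absent centers that would open a void, and there may be exponentially many such sets. Whether they can be excluded efficiently is a separate question from whether the data exclude them.

GeoRARE (Anonymous, 2027) projects a confidence box for a categorical law onto Betti signatures. Its lower bound uses one center coning off a sphere, and it leaves growing complexes and sharp constants open. It works over $\mathbb R$ and checks agreement with $\mathbb F_2$ on its examples. We keep its model and allow many centers.

**Contribution.** The table gives the information per center needed for certification, in the regime of Section 2 with $\sigma\to\infty$ and $\sigma=m^{o(1)}$. Every entry is sharp to first order.

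| Coefficients | Unrestricted time | Polynomial time |
|---|---|---|
| $\mathbb R$ | $2\log m/\sigma$ | $2\log m/\sigma$ |
| $\mathbb F_2$ | $2\log m/\sigma$ | $\frac12\log m$ |

Only the lower bound in the last entry is conditional; it assumes low-noise LPN. GeoRARE's Clopper–Pearson box needs at least $(2-o(1))\log m$. On the hard instances the two fields give the same Betti numbers, which are easy to compute from the law.

The closest statistical work is Zhang, Yau & Wu (2026), which separates the sample costs of detecting, confirming and independently verifying a filling in a noisy network. Here the task is fixed and the separation comes from running time. Roos Hoefgeest & Slot (2026) prove that minimum homological cuts are NP-hard over both fields. Strelchuk, Subramanian & Wesołowski (2026) prove conditional average-case hardness of Betti estimation in clique complexes. Those results concern computation on a known complex. Coefficients are also known to matter for homology localization (Chen & Freedman, 2011; Dey et al., 2011). We know of no earlier sharp computational threshold for the sample size of a Betti certificate.

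The proofs borrow leverage reweighting (Forster, 2002; Cohen et al., 2015), sampling from disjoint bases (Karger, 1998), sparse-mixture calculations (Donoho & Jin, 2004), and Chebyshev moment matching (Wu & Yang, 2019). Proving that certification is hard by planting a violation follows Wang, Berthet & Plan (2016). Our embedding of a short LPN secret in a longer one is similar to Pietrzak (2012). The main new step hides an LPN error vector among the absent centers, although the data partly reveal which centers are absent.

## 2 Redundant fillings and the information they provide

Let $K$ be a simplicial complex on $M$ vertices, and fix a threshold $c$. Under a law $u$ on the vertices, $v$ is *occupied* if $u_v\ge c$. The signature $\Psi_{\mathbb F}(u)=(\beta_0,\beta_1,\beta_2)$ is that of the subcomplex induced by the occupied vertices, over $\mathbb F\in\{\mathbb R,\mathbb F_2\}$. We observe the counts $X_v$ of $n$ independent draws from $u$. This is one treatment–context cell of GeoRARE.

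A *filling complex* starts from a connected base $K_0$ of dimension at most three, with $H_1(K_0;\mathbb Z)=0$ and $H_2(K_0;\mathbb Z)\cong\mathbb Z^m$. Each of $N$ new vertices, called *centers*, is coned over a triangulated 2-sphere in $K_0$. Let $a_i\in\mathbb Z^m$ be the class of the $i$th sphere. Each center attaches one 3-cell, so when the whole base is occupied,

$$\Psi_{\mathbb F}(u)=\bigl(1,\ 0,\ m-\operatorname{rank}_{\mathbb F}\{a_i:u_i\ge c\}\bigr).\tag{1}$$

The complex is *$\sigma$-redundant* if there are disjoint sets of centers $B_1,\dots,B_\sigma$ whose classes each form a basis of $\mathbb F^m$. Such sets can be found, or ruled out, in polynomial time (Edmonds, 1965). Redundancy over $\mathbb F_2$ implies redundancy over $\mathbb R$.

A *certifier* receives $K$, its list of centers and the data. It either asserts that $\Psi_{\mathbb F}(u)=\psi_0:=(1,0,0)$ or abstains. It is *honest* if a false assertion has probability at most $\alpha$, for every filling complex and every law. A certifier designed for redundant complexes can abstain on all others. Power is required on

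$$\mathcal P_\rho(K)=\{u:\ u_v\ge2c\text{ on the base},\ \ u_i\ge c+\rho\text{ at every center}\},\qquad 0<\rho\le c.$$

On a redundant complex, these laws have signature $\psi_0$ and decision radius at least $\rho$. The information per center is

$$I=n\rho^2/c.$$

Asymptotic statements take $m\to\infty$ with $\alpha$ fixed and

$$c\le\frac1{20m\sigma},\qquad m^{-O(1)}\le\rho\le\frac c{m\sigma}.\tag{2}$$

A complex is *admissible* if it is a $\sigma$-redundant filling complex with $m$ voids and $M\le1/(4c)$. Worst-case power is the infimum over admissible $K$ and $u\in\mathcal P_\rho(K)$.

With $n\sim Ic/\rho^2$, we say that $I$ *suffices* if some honest certifier has worst-case power tending to one. It *fails* if every honest certifier has worst-case power at most $\alpha+o(1)$. For all values of $I$ used below, $nc\ge m$ eventually and $n=m^{O(1)}$. Throughout, $\varepsilon\in(0,1)$ is fixed.

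## 3 A certification theorem with a matching lower bound

**Theorem 1 (Certification from redundancy).** *Let $K$ be a $\sigma$-redundant filling complex over $\mathbb F$, and let $\delta\in(0,1)$. Suppose that $nc\ge16\log(2M/(\alpha\delta))$ and*

$$\frac{n\rho^2}{c+\rho}\ \ge\ \frac{2(1+\varepsilon)}{\sigma}\Bigl(\sqrt{\log(4m/\delta)}+\sqrt{\log(1/\alpha)}\Bigr)^2.\tag{3}$$

*Then an honest certifier has power at least $1-\delta$ on $\mathcal P_\rho(K)$. Over $\mathbb R$ it runs in polynomial time. In particular, under (2), $I=(2+\varepsilon)\log m/\sigma$ suffices over either field.*

The real certificate checks one matrix inequality,

$$\sum_i(X_i-nt)\,w_i\,a_ia_i^{\mathsf T}\succeq0,\tag{4}$$

where $t$ is slightly above $c$ and the weights $w_i>0$ depend only on $K$ and $\varepsilon$. An unfilled void gives a direction in which only unoccupied centers contribute to this quadratic form. No condition number enters (3). Over $\mathbb F_2$, the certificate instead examines all $2^m-1$ nonzero cohomology classes.

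**Theorem 2 (The information limit).** *Under (2), $I=(2-\varepsilon)\log m/\sigma$ fails over either field.*

**Proposition 3 (The cost of box projection).** *Assume (2) and $\sigma=m^{o(1)}$. Projection of the Clopper–Pearson box with one-sided tails $\alpha/(2M)$ has worst-case power at most $\alpha+o(1)$ at $I=(2-\varepsilon)\log m$.*

In this range the box certificate therefore loses a factor of at least $(1-o(1))\sigma$. Over $\mathbb R$ the whole loss can be recovered efficiently.

## 4 A computational barrier modulo two

### 4.1 The polynomial-time threshold

**Theorem 4 (A two-threshold certificate).** *Assume (2) and $\sigma\ge2$. Over $\mathbb F_2$,*

$$I=\frac{1+\varepsilon}{2}\bigl(1+\sigma^{-1/2}\bigr)^2\log(m\sigma)$$

*suffices for a randomized polynomial-time certifier.*

This certifier checks that no center has a very low count, and that the centers with high counts span. Many absent centers would violate the first condition. A few absent centers that open a void would violate the second.

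The converse uses the following assumption (Blum et al., 1993).

**Assumption LPN($\tau$).** Let $y,g_1,g_2,\dots$ be uniform in $\mathbb F_2^k$ and let $e_i\sim\mathrm{Bernoulli}(\tau(k))$, all independent. Given any polynomial number of pairs $(g_i,\langle g_i,y\rangle+e_i)$, polynomial-size circuits distinguish them from uniform pairs with advantage $o(1)$.

Constant $\tau$ is the classical form. The stronger low-noise form $\tau=k^{-\gamma}$, with $0<\gamma<1$, is also used in cryptography (Yu & Steinberger, 2016).

**Theorem 5 (An unavoidable computational cost).** *Assume (2), take $\mathbb F=\mathbb F_2$, and restrict certifiers to randomized circuits of polynomial size.*

*(a) If $\sigma=m^{o(1)}$ and LPN($k^{-\gamma}$) holds for every $\gamma\in(0,1)$, then $I=\frac{1-\varepsilon}{2}\log m$ fails.*

*(b) For any $\sigma$, if LPN($\tau$) holds with $1/k\le\tau\le1/16$, then*

$$I=10^{-7}\,\frac{\log^6(1/\tau)}{\log^5(m\sigma)}$$

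*fails, where $\tau$ is evaluated at $k=\lfloor(m-1)/2\rfloor$.*

Part (a) and Theorem 4 give the last entry of the table. By part (b), LPN($k^{-\gamma}$) for any one $\gamma\in(0,1)$ makes the efficient cost $\Theta(\log m)$ for every polynomial $\sigma$.

With constant noise, part (b) gives a lower bound of order $\log^{-5}m$. Take $\sigma=m^C$ and $c=1/(20m\sigma)$, so that $M\asymp m^{C+1}$. Efficient certifiers then need $M^{C/(C+1)-o(1)}$ times as many observations as the certifier of Theorem 1.

The hard complexes come from uniformly random binary matrices. The barrier also holds when one complex is declared in advance, so preprocessing the geometry does not remove it.

**Proposition 6 (One fixed complex).** *There is an explicit complex $K^\star$ on $M^\star=O(m^2\sigma)$ vertices with the following property. If $c\le1/(4M^\star)$, Theorem 5 holds for certifiers that need only be honest on $K^\star$. Power is then required on the classes $\mathcal P_\rho(K)$ of its admissible induced subcomplexes, with laws extended by zero.*

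### 4.2 Consequences for rarity profiles

Consider GeoRARE's two-arm, two-context design. Let the rarest cell $(1,z_*)$ have probability $\pi$, and sample $n/\pi$ units. If that cell has law $u$ and the other three have signature $\psi_0$, the profile is

$$\Theta(d,r)=s(d,r)\,\|\Psi_{\mathbb F}(u)-\psi_0\|^2,\qquad s(d,r)=2\nu_r(z_*)\,q_d(0\mid z_*)\,q_d(1\mid z_*),\tag{5}$$

where $\nu_r$ and $q_d$ are the reference weights.

**Corollary 7 (Profile bands).** *Under the sufficient conditions of Theorem 1 or 4, in regime (2), a band with simultaneous coverage $1-\alpha$ collapses to the true profile with probability tending to one whenever all four laws lie in $\mathcal P_\rho(K)$. It runs in polynomial time when the certifier does.*

*Under the conditions of Theorem 2, fix $(d,r)$ and any band with coverage $1-\alpha$. For some admissible $K$ and four laws in $\mathcal P_\rho(K)$, its width at $(d,r)$ is at least $s(d,r)$ with probability at least $1-2\alpha-o(1)$. Under the conditions of Theorem 5, the same holds for bands computed by polynomial-size circuits.*

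## 5 Discussion and conclusion

On growing filling complexes, the minimax cost of certification depends on redundancy as well as on the margin. The cost for efficient procedures depends in addition on the coefficient field, if LPN is hard. Agreement of the two signatures at the true law does not make the two problems equivalent, because honesty also concerns laws whose occupied complexes have torsion.

The thresholds are worst-case over filling complexes, and a particular complex can be easier. The real certificate does not cover arbitrary complexes in which uncertain vertices are adjacent. The efficient constant modulo two is determined only for $\sigma\to\infty$ with $\sigma=m^{o(1)}$.

## Guide to the appendices

Appendices A and C construct the certificates. Appendix B builds the hard complexes and proves the unconditional lower bounds. Appendix D gives the LPN reduction, and Appendix E proves its consequences.

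Two standard tail estimates are used. First, let $S$ be Poisson or a sum of independent $[0,1]$ variables. Then

$$\mathbb P(S\ge x)\le e^{-(x-\mu)^2/(2x)}\ \ (\mathbb ES\le\mu\le x),\qquad \mathbb P(S\le x)\le e^{-(\mu-x)^2/(2\mu)}\ \ (\mathbb ES\ge\mu\ge x).\tag{6}$$

If $S$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most one, and $\lambda_{\min}(\mathbb ES)\ge\mu$, the second bound holds for $\lambda_{\min}(S)$ with an extra factor $m$ (Tropp, 2012, Theorem 1.1).

Second, let $S$ have mean $\lambda\ge m$ and be Poisson, or binomial with success probability $o(1)$. For $L\asymp\log m$, Cramér's moderate-deviation theorem gives

$$\mathbb P\bigl\{\pm(S-\lambda)\ge x\sqrt{2\lambda L}\bigr\}=e^{-(x^2+o(1))L},\tag{7}$$

uniformly for $x$ in compact subsets of $(0,\infty)$.

## A Proof of Theorem 1

### A.1 The base and the test level

Both certifiers first require $X_v\ge\frac32nc$ at every base vertex. By (6), this check passes with probability at most $e^{-nc/12}\le\alpha$ if some base vertex is unoccupied. On $\mathcal P_\rho$ it fails with probability at most $Me^{-nc/16}\le\delta/2$. By (1), it remains to test whether the occupied centers span. Only centers in $B_1\cup\dots\cup B_\sigma$ are used.

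Put $\sigma'=\sigma/(1+\varepsilon)$, and define $t>c$ by $n\sigma'(t-c)^2/(2t)=\log(1/\alpha)$. Condition (3) gives $t<c+\rho$. Hence $t-c\le\{2(c+\rho)\log(1/\alpha)/(n\sigma')\}^{1/2}$, and (3) yields

$$\frac{n\sigma'(c+\rho-t)^2}{2(c+\rho)}\ge\log\frac{4m}\delta.\tag{8}$$

### A.2 Real coefficients

Gaussian elimination gives coordinates for the $a_i$ in a basis of $H_2(K_0;\mathbb Q)$. After scaling, these are integers of polynomial bit length. Write $G=\sum_iw_ia_ia_i^{\mathsf T}$. We find weights such that

$$w_ia_i^{\mathsf T}G^{-1}a_i\le1/\sigma'\quad\text{for all }i.\tag{9}$$

Start from $w_i=1$, with matrix $G_{\rm init}$, and put $\xi=\varepsilon/2$. While some $i$ violates (9), multiply $w_i$ by $1-\xi$. By the rank-one determinant formula, each step multiplies $\det G$ by at most $e^{-\xi/\sigma'}$.

For each $j$, the matrix $G$ dominates its partial sum over $B_j$. The vectors of $B_j$ have nonzero integer determinant, so $\det G\ge\prod_{i\in B_j}w_i$. Taking the geometric mean over $j$, after $T$ steps we have

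$$e^{-T(\xi+\xi^2)/\sigma}\le(1-\xi)^{T/\sigma}\le\det G\le e^{-T\xi(1+\varepsilon)/\sigma}\det G_{\rm init}.$$

Thus $T\le4\sigma\varepsilon^{-2}\log\det G_{\rm init}$, and the procedure runs in polynomial time.

Let $\tilde a_i=\sqrt{w_i}\,G^{-1/2}a_i$. Then $\sum_i\tilde a_i\tilde a_i^{\mathsf T}$ is the identity and $\|\tilde a_i\|^2\le1/\sigma'$. The test (4) is equivalent to

$$\lambda_{\min}(S)\ge n\sigma't,\qquad S=\sigma'\sum_iX_i\tilde a_i\tilde a_i^{\mathsf T}.$$

The matrix $S$ is a sum of $n$ independent positive semidefinite matrices of norm at most one, one for each draw.

If the occupied centers do not span, fix a unit vector $y$ orthogonal to all their $\tilde a_i$. Then $y^{\mathsf T}Sy$ has mean $n\sigma'\sum_iu_i\langle y,\tilde a_i\rangle^2\le n\sigma'c$. By (6), it reaches $n\sigma't$ with probability at most $\alpha$.

On $\mathcal P_\rho$ we have $\lambda_{\min}(\mathbb ES)\ge n\sigma'(c+\rho)$. The matrix bound and (8) make the failure probability at most $\delta/4$. The remaining slack allows $t$ to be rounded up to a rational, so (4) can be checked exactly.

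### A.3 Coefficients modulo two

For nonzero $y\in\mathbb F_2^m$, let $C_y=\{i:\langle a_i,y\rangle=1\}$. This set meets every $B_j$, so $|C_y|\ge\sigma$. Certify if

$$\sum_{i\in C_y}X_i\ge|C_y|\,nt\quad\text{for all }y\ne0.$$

If the occupied centers do not span, some fixed $C_y$ is entirely unoccupied. Its inequality holds with probability at most $\alpha$, by (6).

On $\mathcal P_\rho$, the inequality for $y$ fails with probability at most $q^{|C_y|}$, where $q=\exp\{-n(c+\rho-t)^2/(2(c+\rho))\}$. By (8), $q^\sigma\le\delta/(4m)$. For each $j$, the map $y\mapsto C_y\cap B_j$ is a bijection onto the nonempty subsets of $B_j$. The arithmetic–geometric mean inequality therefore gives

$$\sum_{y\ne0}q^{|C_y|}\le\frac1\sigma\sum_{j=1}^\sigma\sum_{y\neq0}q^{\sigma|C_y\cap B_j|}=(1+q^\sigma)^m-1\le\delta/2.\qquad\square$$

## B Proofs of Theorem 2 and Proposition 3

### B.1 Realizing a binary matrix

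Let $m\ge3$, and let $P$ be the cone over the boundary of an $m$-gonal bipyramid. Choose distinct triangles $F_1,\dots,F_m$ in $\partial P$. Attach a cap over each $\partial F_j$, with a new apex. The resulting base has $2m+3$ vertices. Since $P$ is a ball, the base is homotopy equivalent to a wedge of $m$ two-spheres, with generators $z_j$ given by the $j$th cap minus $F_j$.

For $a\in\{0,1\}^m$, replace $F_j$ in $\partial P$ by its cap whenever $a_j=1$. This gives a triangulated sphere of class $\sum_ja_jz_j$. Every $A\in\{0,1\}^{N\times m}$ thus defines a filling complex $K(A)$ whose classes are the rows of $A$. If $N\le2m\sigma$, it has at most $5m\sigma\le1/(4c)$ vertices.

### B.2 Independent counts

Fix $\zeta\in(0,1]$ and a number $0\le\bar\theta=O(\log^2m)$. Put $\Lambda=(1+\zeta)n$, and let $f_\theta$ be the Poisson mass function with mean $\Lambda(c+\rho\theta)$. Call a vector $\theta\in[-\zeta,\infty)^N$ *balanced* if $|\sum_i(\theta_i-\bar\theta)|\le\zeta N$.

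**Lemma 8.** *An honest certifier yields a test of $(A,X_1,\dots,X_N)$, with polynomial overhead, that behaves as follows when $\theta$ is balanced and the $X_i\sim f_{\theta_i}$ are independent.*

*(i) If the rows with $\theta_i>-\zeta$ do not span, it accepts with probability at most $\alpha$.*

*(ii) If $K(A)$ is admissible and all $\theta_i\ge1+\zeta$, it accepts with probability at least the worst-case power minus $o(1)$.*

*Proof.* Give center $i$ weight $c+\rho\theta_i$. Give each base vertex weight $3c$, except for one, whose weight makes the total equal to one when all $\theta_i=\bar\theta$. That weight is at least $1/4$. The actual total $Z$ satisfies $|Z-1|\le\zeta\rho/(4c)$.

Divide the weights by $Z$ to obtain a law $u$. Base vertices have mass at least $2c$. Centers with $\theta_i=-\zeta$ have mass below $c$, and centers with $\theta_i\ge1+\zeta$ have mass at least $c+\rho$.

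The test generates independent Poisson counts on the base, with means $\Lambda$ times the weights. These means do not depend on $\theta$. It rejects if the total count is below $n$, which has probability $o(1)$. Otherwise it gives the certifier a uniform subsample of $n$ observations, which are independent draws from $u$. Both claims now follow from (1). $\square$

Let $R=f_{-\zeta}/f_{1+\zeta}$. The Poisson generating function and $\rho/c\to0$ give, for fixed real $h$,

$$\mathbb E_{1+\zeta}R^h=\exp\{(1+o(1))\,h(h-1)\Delta/2\},\qquad\Delta=(1+\zeta)(1+2\zeta)^2I.\tag{10}$$

### B.3 The information lower bound

Let $A$ consist of $\sigma$ stacked identity matrices, so that each void has its own group of $\sigma$ centers. Compare $\theta\equiv\bar\theta=1+\zeta$ with the mixture that lowers one uniformly chosen group to $-\zeta$. All these vectors are balanced for large $m$.

The likelihood ratio is $m^{-1}\sum_jR_j$, where the $R_j$ are independent products of $\sigma$ copies of $R$. At $I=(2-\varepsilon)\log m/\sigma$, choose $\zeta$ and $h>0$ so small that (10) gives $\mathbb ER_j^{1+h}\le m^{h(1-\varepsilon/4)}$.

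For independent centered variables and $h\le1$, one has $\mathbb E|\sum Y_j|^{1+h}\le2\sum\mathbb E|Y_j|^{1+h}$ (von Bahr & Esseen, 1965). Hence

$$\mathbb E\Bigl|m^{-1}\sum_jR_j-1\Bigr|^{1+h}\le2m^{-h}\bigl(1+m^{h(1-\varepsilon/4)}\bigr)\to0.$$

The two experiments are at total variation distance $o(1)$, and Lemma 8 proves Theorem 2. $\square$

### B.4 The box certificate

Use the same complex. Give every center mass $c+\rho$, and all but two base vertices mass $2c$. Split the remainder equally between those two vertices.

By (7), a center's lower confidence limit reaches $c$ only if its count exceeds $nc+(1-o(1))\sqrt{2nc\log m}$. Its mean is $nc+(1+o(1))\sqrt{Inc}$, so this has probability $m^{-\Omega(1)}$. Since $\sigma=m^{o(1)}$, all lower limits in the first group are below $c$ with probability $1-o(1)$. The tail level tends to zero, so with probability $1-o(1)$ the upper limit of a heavy base vertex also exceeds its mass by $n^{-1/2}$.

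Suppose that these events hold and that the box covers $u$. Lower the first group below $c$ within the box. Move the released mass, at most $2\sigma\rho=o(n^{-1/2})$, to the heavy vertex. The new law lies in the box and has an unfilled void, so the certifier abstains. $\square$

## C Proof of Theorem 4

Apply the base check of Appendix A.1, and keep only the $m\sigma$ centers in the bases. Put

$$L=\log(m\sigma),\qquad b=\tfrac12(1-\sigma^{-1/2}),\qquad\mu=1-b+2\xi.$$

Here $\xi\in(0,0.1)$ is fixed and small enough that $\mu^2\le(1+\varepsilon/2)(1-b)^2$. Note that $b>0.14$.

Set $\Lambda=2\mu^2Lc/\rho^2$, which is at most $(1-\Omega(1))n$. Use the first $\mathrm{Poisson}(\Lambda)$ observations, abstaining if there are too few. Up to an event of probability $o(1)$, the resulting counts $X_i'$ are independent Poisson variables with means $\Lambda u_i$. Let $Z_i=(X_i'-\Lambda c)/\sqrt{2\Lambda cL}$. Certify if both conditions hold:

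1. Every center has $Z_i>-b+\xi$.
2. The centers with $Z_i\ge b+\xi$ span $\mathbb F_2^m$.

*Honesty.* Suppose that the occupied centers do not span, and let $V$ be the set of unoccupied ones. We use (7) and stochastic monotonicity in the Poisson mean.

If $|V|\le e^{b^2L}$, condition 2 requires $Z_i\ge b+\xi$ for some $i\in V$. This has probability at most $e^{(b^2-(b+\xi)^2+o(1))L}\to0$.

If $|V|>e^{b^2L}$, each member of $V$ independently violates condition 1 with probability at least $e^{-((b-\xi)^2+o(1))L}$. Some member therefore violates it with probability tending to one.

Both bounds are uniform. The certifier is honest for large $m$, and it abstains for smaller $m$.

*Power.* At mass $c+\rho$, the variable $Z_i$ has mean $\mu$. The two thresholds lie $1+\xi$ and $\sigma^{-1/2}+\xi$ below $\mu$. Condition 1 therefore fails with probability at most $e^{(1-(1+\xi)^2+o(1))L}\to0$. Each center misses the second threshold with probability at most $q=e^{-(1/\sigma+\xi^2/2)L}$.

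Reveal $B_1,\dots,B_\sigma$ in order. If the centers retained so far have corank $j$, some $j$ members of the next basis complete their span. The new corank is at most the number of these that are missed, so its conditional mean is at most $qj$. The final expected corank is at most $mq^\sigma\to0$. $\square$

## D Proof of Theorem 5

### D.1 Hiding an LPN error vector among absent centers

Take $N=2m\sigma$ and $k=\lfloor(m-1)/2\rfloor$, and return to the notation of Appendix B.2. Let $\Pi_0$ and $\Pi_1$ be finitely supported priors on $[1+\zeta,\infty)$ and $[-\zeta,\infty)$, respectively. Suppose that $N$ independent draws from either are balanced with probability $1-o(1)$, for a common $\bar\theta$. Define

$$\phi_j=\int f_\theta\,d\Pi_j(\theta),\qquad p=\Pi_1\{-\zeta\},\qquad\eta(x)=\frac{p\,f_{-\zeta}(x)}{2\phi_1(x)}\le\frac12.$$

**Lemma 9.** *Assume LPN($\tau$) with $\tau\le1/4$, and suppose that*

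$$\mathrm{TV}(\phi_0^{\otimes N},\phi_1^{\otimes N})\to0,\qquad\sigma\,\mathbb P_{X\sim\phi_0}\{\eta(X)<\tau\}\to0.\tag{11}$$

*Then every honest polynomial-size certifier over $\mathbb F_2$ has worst-case power at most $\alpha+o(1)$.*

*Proof.* We construct a distinguisher for $N$ pairs $(g_i',b_i')\in\mathbb F_2^k\times\mathbb F_2$.

1. Draw $X_1,\dots,X_N$ independently from $\phi_1$. Put $\eta_i=\eta(X_i)$ and $Q=\{i:\eta_i<\tau\}$. Reject if $|Q|>k$.
2. For $i\in Q$, draw $g_i$ uniformly from $\mathbb F_2^{m-1}$. Choose an $(m-1)\times k$ matrix $U$ of rank $k$ with $U^{\mathsf T}g_i=0$ for all $i\in Q$. It exists because $m-1\ge2k$.
3. For $i\notin Q$, draw $g_i$ uniformly subject to $U^{\mathsf T}g_i=g_i'$.
4. Draw $y_0$ uniformly from $\mathbb F_2^{m-1}$. With independent Bernoulli variables, set
$$b_i=\begin{cases}\langle g_i,y_0\rangle+\mathrm{Ber}(\eta_i),&i\in Q,\\[2pt] \langle g_i,y_0\rangle+b_i'+\mathrm{Ber}\bigl(\frac{\eta_i-\tau}{1-2\tau}\bigr),&i\notin Q.\end{cases}$$
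5. Let $A$ have rows $(g_i,b_i)$, and run the test of Lemma 8 on $(A,X)$.

All Poisson means are polynomial in $m$. Truncated sampling tables can therefore be wired into a polynomial-size circuit, at a total variation cost $o(1)$. By (11) and Markov's inequality, step 1 rejects with probability $o(1)$. Otherwise, conditional on $X$, the $g_i$ are independent and uniform, because $U^{\mathsf T}$ is surjective.

*Uniform input.* The labels outside $Q$ are uniform and independent of everything else. The vectors $g_i$, $i\in Q$, are linearly independent except with probability $2^{-k}$. When they are, $y_0$ makes their labels uniform too. Thus $(A,X)$ is within $o(1)$ of a uniform matrix together with an independent sample from $\phi_0^{\otimes N}$.

Each block of $2m$ uniform rows spans except with probability $2^{-m}$. So $K(A)$ is admissible with probability $1-o(1)$. By Lemma 8(ii), the distinguisher accepts with probability at least the worst-case power minus $o(1)$.

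*LPN input with secret $y'$.* Put $y=y_0+Uy'$. Then $b_i=\langle g_i,y\rangle+e_i$ for every $i$. Conditional on $X$, the variables $y$, $(g_i)$ and $(e_i)$ are mutually independent, $y$ is uniform, and $e_i\sim\mathrm{Ber}(\eta_i)$.

Now consider a second experiment. Draw the $\theta_i$ independently from $\Pi_1$. Let $e_i$ be a fair coin if $\theta_i=-\zeta$, and zero otherwise. Given $\theta$, draw $X_i\sim f_{\theta_i}$ independently of the coins. Form $A$ from $e$ and from independent uniform $y$ and $(g_i)$.

By Bayes' rule, $\mathbb P(e_i=1\mid X_i)=\eta(X_i)$. The two experiments therefore give the same law of $(A,X)$ on the event $|Q|\le k$.

In the second experiment, $A$ and $X$ are independent given $\theta$. Every row with $\theta_i>-\zeta$ is annihilated by the nonzero vector $(y,1)$. Applying Lemma 8(i) conditionally on $(A,\theta)$ bounds the acceptance probability by $\alpha+o(1)$.

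Under LPN($\tau$), the two acceptance probabilities differ by $o(1)$. $\square$

### D.2 The sharp constant

Take

$$\Pi_0=\delta_{1+\zeta},\qquad\Pi_1=(1-p)\delta_{1+\zeta}+p\,\delta_{-\zeta},\qquad p=m^{-3/4}.$$

Both priors give balanced vectors with probability $1-o(1)$, for $\bar\theta=1+\zeta$. At $I=\frac{1-\varepsilon}2\log m$, choose $\zeta$ so small that $\Delta=2\kappa\log m$ with $\kappa<1/4$.

Since $N=m^{1+o(1)}$, equation (10) with $h=2$ gives

$$N\chi^2(\phi_1\|\phi_0)\le Np^2\,\mathbb ER^2=m^{-1/2+2\kappa+o(1)}\to0.$$

This proves the first part of (11).

Choose $h>0$ and $\gamma<1$ with $\gamma>\frac34+(1+h)\kappa$, and let $\tau=k^{-\gamma}$. Here $\eta=pR/\{2(1-p+pR)\}$, so $\eta<\tau$ implies $R<4\tau/p$. Markov's inequality and (10) give

$$\mathbb P_{\phi_0}(\eta<\tau)\le(4\tau/p)^h\,\mathbb ER^{-h}=m^{-h\{\gamma-3/4-(1+h)\kappa\}+o(1)}.$$

As $\sigma=m^{o(1)}$, the second part of (11) follows. Lemma 9 proves (a).

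### D.3 Arbitrary polynomial redundancy

Set $\zeta=1$, $\ell=\log(1/\tau)$, $D=\lceil\log N\rceil\ge\ell$, and $W=48D^2/\ell^2$.

*The priors.* Let $x_0,\dots,x_D$ be the extremal points of the Chebyshev polynomial $T_D$, transported to $[2,2+W]$. Let $\omega_j$ be the values at $-1$ of their Lagrange basis polynomials. These values alternate in sign and sum to one. Interpolating $T_D$ and using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$ gives

$$\sum_j|\omega_j|=T_D(1+6/W)\le e^{D\sqrt{12/W}}=\tau^{-1/2}.$$

Write $\omega_j^\pm$ for the positive and negative parts, and put $\Omega=\sum_j\omega_j^+$. Define

$$\Pi_0=\Omega^{-1}\sum_j\omega_j^+\delta_{x_j},\qquad\Pi_1=\Omega^{-1}\Bigl(\delta_{-1}+\sum_j\omega_j^-\delta_{x_j}\Bigr).$$

These probability measures share their first $D$ moments, and $p=1/\Omega\ge\sqrt\tau$. Take $\bar\theta$ to be their common mean. Since $W=O(\log^2m)$, Chebyshev's inequality gives balance.

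*Total variation.* Put $\lambda=2n(c-\rho)$. Every Poisson mean under either prior has the form $\lambda+h\sqrt\lambda$, with $0\le h\le H:=2n\rho(W+3)/\sqrt\lambda$. For the stated $I$ and large $m$,

$$H^2\le3W^2I\le\frac{\ell^2}{256D}\le\frac D{256}.$$

Relative to $f_{-1}$, the likelihood ratios with parameters $h$ and $h'$ have inner product $e^{hh'}$. Cauchy–Schwarz and the matched moments give

$$\|\phi_0-\phi_1\|_1^2\le\sum_{j>D}\frac{(\mathbb E_{\Pi_0}h^j-\mathbb E_{\Pi_1}h^j)^2}{j!}\le\sum_{j>D}\frac{H^{2j}}{j!}\le\sum_{j>D}\Bigl(\frac e{256}\Bigr)^j\le N^{-4}.$$

This proves the first part of (11).

*The posterior.* By (6), under $\phi_0$ we have $X\le\lambda+4\sqrt{D\lambda}$ except with probability $e^{-2D}\le N^{-2}$. For such $X$, every component satisfies

$$\frac{f_\theta(X)}{f_{-1}(X)}=e^{-h\sqrt\lambda}\bigl(1+h/\sqrt\lambda\bigr)^X\le e^{h(X-\lambda)/\sqrt\lambda}\le e^{4H\sqrt D}\le\tau^{-1/4}.$$

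Hence $\eta(X)\ge\tau^{3/4}/2\ge\tau$, because $\tau\le1/16$. This proves the second part of (11), and Lemma 9 proves (b). $\square$

## E Proofs of Proposition 6 and Corollary 7

### E.1 The fixed complex

Apply Appendix B.1 with generators $z_j$ and $z_{ij}$, for $i\le N=2m\sigma$ and $j\le m$. For each pair $(i,j)$, include two auxiliary centers, with classes $z_{ij}$ and $z_{ij}+z_j$. For each $i$, include a main center with class $\sum_jz_{ij}$. This defines $K^\star$, on $O(Nm)$ vertices.

Given $A$, keep the first auxiliary center of $(i,j)$ if $A_{ij}=0$, and the second if $A_{ij}=1$. Regard the kept auxiliary centers as part of the base. The new base has $H_1=0$, and its $H_2$ is freely generated by the $z_j$. The main centers have classes equal to minus the rows of $A$.

This induced subcomplex can replace $K(A)$ in Lemmas 8 and 9, which use only the classes and the bound $M\le1/(4c)$. An honest certifier on $K^\star$ is honest for every law supported on such a subcomplex. $\square$

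### E.2 Profile bands

For the first claim, run the certifier on $\lfloor n-n^{2/3}\rfloor$ observations from each cell. These are available with probability $1-o(1)$. Report the zero profile if all four cells are certified, and the trivial band otherwise. If the true profile is not zero, some fixed cell has a signature other than $\psi_0$. That cell is certified with probability at most $\alpha$, which gives coverage. On $\mathcal P_\rho(K)$, all four cells are certified with probability tending to one.

For the converse, take $\lceil n+n^{2/3}\rceil$ draws from $u$. Simulate the causal design with a known law from $\mathcal P_\rho(K)$ in the other three cells. Abstain if $K$ is not admissible or if the draws run out. Otherwise certify when the upper endpoint of the band at $(d,r)$ is below $s(d,r)$. By (5), this certifier is honest.

Theorem 2 or 5 therefore supplies an admissible $K$ and a law $u\in\mathcal P_\rho(K)$ for which the upper endpoint is at least $s(d,r)$ with probability at least $1-\alpha-o(1)$. The band also contains the true value zero with probability at least $1-\alpha$. On the intersection of these events, its width is at least $s(d,r)$. $\square$
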